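# A Short Proof of Vuvuzela's Multi-Round Privacy Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The privacy analysis of the Vuvuzela messaging system considers an adaptive adversary who sees two integer counts per round. One user can change each count by at most 2, and each count carries fresh truncated Laplace noise. The main theorem bounds what this adversary learns over $k$ rounds. Its original proof is a citation to the advanced composition theorem, which contains nearly all of the difficulty.

This paper proves the theorem in the same model, directly from the definition of differential privacy. The proof extends the definition from events to signed functions, and then runs one induction on the probability of an event. It needs no privacy loss variable, no concentration inequality, and no decomposition of a mechanism into private and non-private parts. The induction also proves advanced composition itself for discrete mechanisms, including the case $\delta>0$.

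## 1 Introduction

A messaging system is used for years, so its privacy guarantee has to survive a great many observations. Van den Hooff, Lazar, Matei Zaharia, and Zeldovich give such a guarantee for Vuvuzela [12, Theorem 3]. They model the adversary's view of a round as two noisy counts, and show that the leading term of the privacy parameter grows only as $\sqrt{k}$ over $k$ rounds.

Their proof invokes advanced composition [3, 4]. The proofs of that result known to us follow two routes. One studies the logarithm of a likelihood ratio, called the privacy loss, and shows that it concentrates [1, 4, 10]. The other simulates every mechanism by randomized response and then analyzes that special case [6, 9]. When $\delta>0$, both begin by constructing auxiliary distributions that separate out the failure probability.

This paper gives a proof that works with the original distributions throughout. It rests on two techniques.

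First, we apply the privacy inequality to *signed* functions. The positive part of a function costs a factor $e^{\varepsilon}$, and the negative part is credited at a factor $e^{-\varepsilon}$. If the values lie in an interval of length 1, the additive error is a single $\delta$, wherever that interval lies.

Second, we prove a bound for *every* multiplicative factor at once. The induction uses its hypothesis at two factors, one for each sign, and subtracts a constant that makes the two resulting bounds agree.

The contributions are:

- A short proof of advanced composition for adaptively chosen discrete mechanisms with common parameters (§3.2). The bound is known, and the contribution is the argument.
- A self-contained proof of Vuvuzela's theorem in its two-count model, for its full range of parameters and with smaller constants (§3.3).

## 2 Motivation and Goals

### 2.1 Motivation

Consider a strawman induction. Let $f(z)$ and $g(z)$ be the probabilities of some event in two worlds, given that the first observation is $z$. The induction hypothesis bounds $f$ by a multiple of $g$, up to an additive error. Averaging over $z$ and switching from one world to the other then costs a factor $e^{\varepsilon}$, so the privacy parameter grows linearly.

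The strawman loses because $f$ is nonnegative. It allows every observation to become more likely at the same time, which cannot happen. Subtracting a constant from $f$ before switching worlds recovers the missing cancellation.

### 2.2 Security goals

**Definition 1.** *Distributions $p$ and $q$ are $(\varepsilon,\delta)$-close if every event $S$ satisfies*
$$p(S)\le e^{\varepsilon}q(S)+\delta\qquad\text{and}\qquad q(S)\le e^{\varepsilon}p(S)+\delta .$$
*An algorithm is $(\varepsilon,\delta)$-differentially private if its output distributions on any two adjacent inputs are $(\varepsilon,\delta)$-close.*

Vuvuzela's noise is $N=\max(0,\lceil L\rceil)$, where $L\sim\mathrm{Laplace}(\mu,b)$ and $b>0$. From now on, set
$$\varepsilon=\frac4b,\qquad \delta=\exp\!\Big(\frac{2-\mu}{b}\Big).$$
Our goal is Theorem 3 of [12], which states that $k$ rounds are $(\varepsilon',\delta')$-differentially private for
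$$\varepsilon'=\varepsilon\sqrt{2k\ln(1/d)}+k\varepsilon(e^{\varepsilon}-1),\qquad \delta'=k\delta+d. \tag{1}$$
We take $0<d<1$, since the guarantee is vacuous for $d\ge1$.

### 2.3 Threat model

We use the model of [12, §5]. An input lists the users' actions in every round, and adjacent inputs differ in the actions of one user. In each round, let $m_1$ and $m_2$ be the numbers of mailboxes accessed once and twice. The algorithm $M$ releases $m_1+N_1$ and $m_2+N_2$, where $N_1$ and $N_2$ are fresh, independent copies of $N$. The adversary may interfere with each round based on her own coins and on all earlier rounds.

Fix her coins and the earlier outputs, so that she interferes in the same way under both inputs. A user accesses at most one mailbox per round, so changing that user's action affects at most two mailboxes. Each mailbox contributes 0 or 1 to each count. Hence each of the integers $m_1$ and $m_2$ differs by at most 2 between adjacent inputs.

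## 3 Analysis

We treat one noisy count, then a sequence of arbitrary private releases, and finally Vuvuzela's rounds.

### 3.1 One release

**Theorem 1.** *If $x$ and $y$ are integers with $|x-y|\le2$, then the distributions of $x+N$ and $y+N$ are $(\varepsilon/2,\delta/2)$-close.*

*Proof.* This is the elementary step of [12]. Appendix A proves it in full. □

The next lemma is the only way in which the composition argument uses closeness.

**Lemma 2.** *Let $p$ and $q$ be $(\varepsilon_0,\delta_0)$-close distributions on a countable set, where $\varepsilon_0,\delta_0\ge0$. If a function $h$ takes its values in an interval $I$ of length 1, then*
$$\mathbb E_p\,h\;\le\;\mathbb E_q\max\big(e^{\varepsilon_0}h,\;e^{-\varepsilon_0}h\big)+\delta_0 .$$

*Proof.* For every real $s$,
$$\begin{aligned}
p(h>s)&\le e^{\varepsilon_0}\,q(h>s)+\delta_0\mathbf 1[s\in I],\\
-p(h<s)&\le -e^{-\varepsilon_0}\,q(h<s)+\delta_0\mathbf 1[s\in I].
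\end{aligned}$$
For $s\in I$, these follow from the two inequalities of Definition 1. For $s\notin I$, they hold because each event is either empty or certain.

Integrate the first line over $s>0$ and the second over $s<0$, and add. With $h^{\pm}=\max(\pm h,0)$, this gives
$$\mathbb E_p[h^+-h^-]\le\mathbb E_q[e^{\varepsilon_0}h^+-e^{-\varepsilon_0}h^-]+\delta_0,$$
which is the claim. □

### 3.2 Multiple releases

**Theorem 3.** *Let $\varepsilon_0>0$, $\delta_0\ge0$, and $n\ge1$. Suppose that two processes each release $n$ values from a countable set, and that after every history their distributions for the next value are $(\varepsilon_0,\delta_0)$-close. Then for every $0<d<1$, the distributions $P$ and $Q$ of their full outputs are*
$$\Big(\varepsilon_0\sqrt{2n\ln(1/d)}+\tfrac12n\varepsilon_0^2,\;\;n\delta_0+d\Big)\text{-close}.$$

*Proof.* Fix $\lambda>0$. Draw the line through two points of the curve $r^{1+\lambda}$, that is, choose $\alpha$ and $\beta$ with
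$$r^{1+\lambda}=\alpha r+\beta\qquad\text{for }r=e^{\varepsilon_0}\text{ and }r=e^{-\varepsilon_0}. \tag{2}$$
Let $C=\alpha+\beta$. We show by induction on $n\ge0$ that all such pairs of processes satisfy
$$P(S)\le w\,Q(S)+n\delta_0+C^n w^{-\lambda}\qquad\text{for all events }S\text{ and all }w>0. \tag{3}$$

For $n=0$, we have $P(S)=Q(S)\in\{0,1\}$, and one of $w$ and $w^{-\lambda}$ is at least 1.

For $n\ge1$, let $f(z)$ and $g(z)$ be the probabilities of $S$ when the two processes continue from the first value $z$. Put $B=C^{n-1}w^{-\lambda}$. For $r=e^{\pm\varepsilon_0}$, apply the induction hypothesis to these continuations with $w/r$ in place of $w$, and multiply by $r$:
$$r\,\big(f-(n-1)\delta_0\big)\;\le\; wg+Br^{1+\lambda}\;=\;wg+B(\alpha r+\beta).$$
So the function $h=f-(n-1)\delta_0-\alpha B$ satisfies $rh\le wg+\beta B$ for both values of $r$. Since $0\le f\le1$, Lemma 2 applies to $h$ and the two distributions of the first value. It gives
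$$P(S)-(n-1)\delta_0-\alpha B\;\le\; w\,Q(S)+\beta B+\delta_0 ,$$
which is (3).

It remains to choose the parameters. Dividing the two equations (2) by $\sqrt r$ and adding them gives $\cosh\big((\lambda+\tfrac12)\varepsilon_0\big)=C\cosh(\varepsilon_0/2)$. Because $\tanh u\le u$ for $u\ge0$,
$$\ln C=\int_{\varepsilon_0/2}^{(\lambda+1/2)\varepsilon_0}\tanh u\,du\;\le\;\tfrac12\lambda(\lambda+1)\varepsilon_0^2 .$$
Let $v=n\varepsilon_0^2/2$, and take $\lambda=\sqrt{\ln(1/d)/v}$ and $w=e^{(2\lambda+1)v}$. Then $C^nw^{-\lambda}\le e^{-\lambda^2v}=d$, and $\ln w$ is the first parameter in the statement. Exchanging $P$ and $Q$ gives the other inequality of Definition 1. □

### 3.3 Multiple rounds of conversations

**Theorem 4.** *In the model of §2.3, for every $k\ge1$ and $0<d<1$, the algorithm $M$ run for $k$ rounds is*
$$\Big(\varepsilon\sqrt{k\ln(1/d)}+\tfrac14k\varepsilon^2,\;\;k\delta+d\Big)\text{-differentially private}.$$
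*In particular, it is $(\varepsilon',\delta')$-differentially private with the parameters in (1).*

*Proof.* Fix two adjacent inputs and the adversary's coins, and list the $2k$ noisy counts one at a time. After any history, the next true count is determined under each input, the two values differ by at most 2, and the noise is fresh. By Theorem 1, we may apply Theorem 3 with $n=2k$, $\varepsilon_0=\varepsilon/2$, and $\delta_0=\delta/2$. This gives the stated parameters.

The coins have the same distribution under both inputs, so averaging over them preserves the inequalities, even for events that depend on the coins. Finally, the first parameter is at most $\varepsilon'$ because $\varepsilon\le e^{\varepsilon}-1$. □

## 4 Discussion and Limitations

**What is simpler.** The simplest earlier proof that we know goes through concentrated differential privacy [1, 10]. Table 1 compares its steps with ours.

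| Step of the earlier proof | In this proof |
|---|---|
| Split each pair of distributions into purely private parts and remainders | Not needed |
| Define the privacy loss and bound its exponential moments | Lemma 2 and the line (2) |
| Multiply the moments along an adaptive interaction | The induction (3) |
| Convert the moment bound into a bound on events | Not needed |
| Restore the remainders | Not needed |

*Table 1: Steps in a proof of advanced composition with $\delta_0>0$.*

The saving comes from the choice of invariant. When $\delta_0>0$, the privacy loss can be infinite, as it is near the truncation point of Vuvuzela's noise. A moment argument must first remove that mass, either by a general decomposition or by bookkeeping specific to the noise. The probability of an event always lies in $[0,1]$, so our induction has nothing to remove.

**Idle rounds.** Vuvuzela also aims to protect a user whose actions differ in at most $k$ rounds of a longer, finite execution. The same proof covers this case. Let $n$ bound the number of steps, along any history, at which the two next-value distributions differ, and prove (3) by induction on the total length.

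The base case holds for all $n\ge0$ because $C\ge1$. If the two distributions of the first value coincide, average the hypothesis over that value, keeping $n$ and $w$ unchanged. Otherwise, use the step in §3.2. Taking $n=2k$ gives the parameters of Theorem 4.

**Constants.** The leading term in Theorem 4 is smaller than that of (1) by a factor of $\sqrt2$. This gain comes from composing the counts individually, and earlier composition theorems would yield it too. We do not claim that the constants are optimal.

**Scope.** Like the original theorem, ours concerns the algorithm that releases the noisy counts. The claim that Vuvuzela's encryption and mixing reduce the adversary's view to these counts is argued separately in [12], and we do not revisit it.

## 5 Related Work

**Vuvuzela.** The model, the target theorem, and the argument in Appendix A are due to van den Hooff et al. [12]. Meiser and Mohammadi [7] obtain tighter multi-round bounds by a numerical method. Our aim is a closed-form bound that can be checked by hand.

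**Privacy loss.** Dwork, Rothblum, and Vadhan [4] proved advanced composition using Azuma's inequality. Vuvuzela cites the textbook version [3, Theorem 3.20]. Bun and Steinke [1] and Steinke [10] organize the proof around exponential moments. For $\delta_0=0$, Mironov [8] derives bounds on events from Rényi divergence.

Our arithmetic descends from this line of work. The constant $C$ equals the exponential moment of the privacy loss of randomized response, and the choice of $\lambda$ is the usual Chernoff choice. Drawing a chord of a convex function is also the device behind Hoeffding's lemma [5].

**Randomized response.** Kairouz, Oh, and Viswanath [6] prove an optimal composition theorem, stronger than Theorem 3, by reduction to randomized response. Murtagh and Vadhan [9] construct the required simulator explicitly. Dong, Durfee, and Rogers [2] give a recursion over all values of the global privacy parameter for bounded-range mechanisms, after a similar reduction. Their recursion is the closest precedent we know for quantifying over $w$ in (3). Our induction needs no reduction and allows $\delta_0>0$.

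**Signed functions.** Comparing expectations under close distributions through positive and negative parts is familiar from fingerprinting lower bounds, such as that of Steinke and Ullman [11]. Lemma 2 is a form of that observation. The step we have not seen elsewhere is to apply it to a shifted conditional probability, with the shift chosen to match two instances of an induction hypothesis.

## 6 Conclusion

In Vuvuzela's two-count model, the multi-round privacy theorem follows from an estimate for one noisy count, an inequality for signed functions, and one induction. The last two use nothing about the noise, so they also give a short proof of advanced composition for discrete mechanisms.

## A Proof of Theorem 1

Let $\rho(u)=e^{-|u-\mu|/b}/(2b)$ be the density of $L$. The triangle inequality gives $\rho(z-x)\le e^{\varepsilon/2}\rho(z-y)$ for all real $z$. Integrating the bound $\rho(u)\le e^{(u-\mu)/b}/(2b)$ over $u\le2$ gives $\Pr[L\le2]\le\delta/2$.

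Given a set $S$ of integers, let
$$T=\{z\in\mathbb R: z>\max(x,y)\text{ and }\lceil z\rceil\in S\}.$$
If $L>2$, then $x+L>\max(x,y)$ and $x+N=\lceil x+L\rceil$. If $y+L\in T$, then $L>0$, so $y+N=\lceil y+L\rceil\in S$. Therefore
$$\begin{aligned}
\Pr[x+N\in S]&\le\Pr[x+L\in T]+\delta/2\\
&\le e^{\varepsilon/2}\Pr[y+L\in T]+\delta/2\\
&\le e^{\varepsilon/2}\Pr[y+N\in S]+\delta/2 .
\end{aligned}$$
The same holds with $x$ and $y$ exchanged. □
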